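# The Width of Robust Aggregation: What Pooling Needs to Match the Soft Medoid

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust aggregation functions for graph neural networks (GNNs), such as the Soft Medoid, compare the messages in a neighborhood with each other, because a plain sum breaks down under one outlier. Yet a sum placed between two learned maps can represent any symmetric function if it is wide enough. We ask how wide it must be to be robust. For $n$ messages in $\mathbb R^d$, we prove that a translation equivariant layer with sum or max pooling needs width exactly $(m+1)d$ to tolerate $m$ outliers. The lower bound covers all finite networks with the usual activations, and an explicit smooth layer attains it. The Soft Medoid is also equivariant under rotations, and this property is far more expensive. For real analytic aggregators and $m\le d$, the optimal width is of order $\min\{nd,\binom{d+m}{m+1}\}$. Already the first outlier raises the width from $d$ to order $\min\{nd,d^2\}$. The reason is a rigidity phenomenon: a narrow, analytic, equivariant aggregator depends on its input only through polynomial moments.

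## 1 Introduction

An adversarially inserted edge adds an outlier to the messages that a node aggregates. Geisler, Zügner and Günnemann [11] observed that sums, means and maxima offer no protection against such outliers, and they proposed the Soft Medoid as a replacement. It is orthogonal equivariant and has the optimal breakdown point. Its price is that it needs all pairwise distances in a neighborhood.

The theory of expressive power points the other way. A message passing layer may transform each message, sum the results, and transform the sum. Such layers are maximally expressive [23, 24], and with $2nd+1$ summed coordinates they can represent the Soft Medoid itself [2]. Sums can therefore be robust, but this construction is wider than the concatenation of all messages. A robust layer does not have to reproduce a particular estimator. It only has to stay near the clean messages, so it might be much narrower.

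We determine how much narrower it can be. With translation equivariance, each outlier costs exactly $d$ coordinates. With the full equivariance of the Soft Medoid and an analytic output, each of the first few outliers multiplies the width by a factor of order $d$, until the width is comparable to that of the concatenation. Both lower bounds hold for every choice of weights, so training cannot circumvent them.

## 2 Robust aggregation by pooling

Let $V=\mathbb R^d$, and let $X=(x_1,\dots,x_n)\in V^n$ be the messages in a neighborhood. A *pooling aggregator of width $w$* is a map $t:V^n\to V$ of the form

$$t(X)=\rho\Big(\bigoplus_{i=1}^n\phi(x_i)\Big),\qquad \phi:V\to\mathbb R^w. \tag{1}$$

Each of the $w$ coordinates is pooled by a sum or by a maximum. Means and minima reduce to these. The update function $\rho$ is arbitrary, and both $\phi$ and $\rho$ may depend on $n$.

We call $\phi$ *tame* if it is definable in an o-minimal expansion of the real field [9]. This includes every finite network built from arithmetic, ReLU, sigmoid, tanh, GELU, exponentials, logarithms, norms and softmax [14].

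The map $t$ is *translation equivariant* if $t(X+v)=t(X)+v$. As in [11], it is *orthogonal equivariant* if $t(gX)=g\,t(X)$ for every rigid motion $g(x)=Rx+v$ with $R\in O(d)$. Its breakdown point [8] is

$$\epsilon^*(t,X)=\min\Big\{\tfrac kn:\ \sup_{\tilde X}\|t(\tilde X)-t(X)\|=\infty\Big\}, \tag{2}$$

where $\tilde X$ differs from $X$ in at most $k$ points. We say that $t$ *tolerates $m$ outliers* if $\epsilon^*(t,X)>m/n$ for all $X$. For translation equivariant estimators this requires $m<n/2$ [16], which we assume throughout. We write $N=n-m$.

The lower bounds use only one consequence of tolerance. Take $X=0$ in (2) and translate. This gives a constant $\beta<\infty$ with

$$\|t(\underbrace{y,\dots,y}_{N},u_1,\dots,u_m)-y\|\le\beta\qquad\text{for all }y,u_1,\dots,u_m\in V. \tag{3}$$

For the upper bounds we introduce two estimators. Let $e_k$ be the $k$-th elementary symmetric polynomial in $n$ variables, and let $T>0$ be a temperature. The first estimator acts on each coordinate $\nu$ separately:

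$$t_{\rm coord}(X)_\nu=T\log\frac{(m+1)\,e_{m+1}(z)}{(n-m)\,e_m(z)},\qquad z_i=\exp(x_{i,\nu}/T). \tag{4}$$

The second uses only distances:

$$t_{\rm dist}(X)=\frac{\int_V c\,Q_X(c)^{-d-1}\,dc}{\int_V Q_X(c)^{-d-1}\,dc},\qquad Q_X(c)=e_{m+1}\big(T^2+\|x_1-c\|^2,\dots,T^2+\|x_n-c\|^2\big). \tag{5}$$

Both are sum pooling aggregators, because Newton's identities express $e_m$ and $e_{m+1}$ through the first $m+1$ power sums. Every monomial of $e_{m+1}$ involves at least one clean point, which is the source of their robustness.

## 3 Width analysis

We begin with translation equivariance, where the answer is exact.

**Theorem 1.** *The least width of a translation equivariant pooling aggregator with tame $\phi$ that tolerates $m$ outliers is $(m+1)d$. It is attained by the real analytic estimator $t_{\rm coord}$, each coordinate of which is within $T\log n$ of the $(m+1)$-th largest input in that coordinate.*

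The full proof is in Appendix A. The idea of the lower bound is as follows.

*Proof sketch.* Pool only $m+1$ points. If $w<(m+1)d$, some input coordinate can be changed while the others compensate, so that the pooled vector stays fixed. By tameness, the same coordinate works throughout an arbitrarily large cube, with bounded compensation. We now declare the point that owns this coordinate to be the clean one and repeat it $N$ times. The compensation still works if that point moves $N$ times more slowly. The clean messages then travel arbitrarily far while the output does not change, contradicting (3).

**Corollary 1.** *A translation equivariant pooling aggregator of width $w$ with tame $\phi$ has $\epsilon^*(t,0)\le w/(nd)$. Matching the breakdown point $\lfloor(n+1)/2\rfloor/n$ of the Soft Medoid takes width exactly $\lfloor(n+1)/2\rfloor d$.*

The estimator $t_{\rm coord}$ depends on the choice of axes. To state the cost of removing this dependence, put

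$$h_m(d)=\binom{d+m}{m+1}+\binom{d+m-1}{m}-1 .$$

This is the total dimension of the spaces of homogeneous harmonic polynomials of degrees $1,\dots,m+1$ on $\mathbb R^d$.

**Theorem 2.** *Let $d\ge2$ and $m\ge1$. Let $w^*$ be the least width of a pooling aggregator with continuous $\phi$ that is orthogonal equivariant, is real analytic in $X$, and tolerates $m$ outliers. Then*

$$\min\{nd/16,\ h_m(d)\}\ \le\ w^*\ \le\ \min\{2nd+1,\ h_m(d+1)\}.$$

*The upper bound is attained by $t_{\rm dist}$.*

Since $h_m(d+1)+1\le(1+\frac{m+1}{d})(h_m(d)+1)$, the bounds agree up to an absolute constant factor whenever $m\le d$. For fixed $m$, with $d\to\infty$ and $n\ge16h_m(d)/d$, they give

$$w^*=(1+o(1))\,\frac{d^{m+1}}{(m+1)!}.$$

Only the output $t$ is assumed to be equivariant. The message function $\phi$ need not have any symmetry. The main step is to show that it can be replaced by one that does, and this step does not even use the pooling structure.

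We say that a symmetric map $t$ has *memory $w$* if, for each $k\le n$, there is a continuous $S_k:V^k\to\mathbb R^w$ such that $t(X,Z)$ depends on $X\in V^k$ only through $S_k(X)$. A pooling aggregator of width $w$ with continuous $\phi$ has memory $w$.

**Lemma 1 (rigidity).** *Let $d\ge2$, and let $t$ be symmetric, real analytic and orthogonal equivariant, with memory $w\le nd/16$. Then there is a space $F$ of polynomials on $V$ that contains the constants, is invariant under rigid motions, has $\dim F\le w+1$, and satisfies*

$$\sum_i f(x_i)=\sum_i f(x_i')\ \text{ for all }f\in F\quad\Longrightarrow\quad t(X)=t(X').$$

If $\dim F\le h_m(d)$, the elements of $F$ restrict to trigonometric polynomials of degree at most $m$ on circles. The next lemma shows that these cannot locate the clean messages.

**Lemma 2.** *Let $m,N\ge1$, $\lambda_0=N$ and $\lambda_1=\dots=\lambda_m=1$. There are angles $\theta_j,\theta_j'$ with $e^{i\theta_0}\ne e^{i\theta_0'}$ and*

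$$\sum_{j=0}^m\lambda_je^{ik\theta_j}=\sum_{j=0}^m\lambda_je^{ik\theta_j'}\qquad\text{for all }|k|\le m.$$

Both lemmas and Theorem 2 are proved in Appendix B. Rigidity also has a consequence that does not involve robustness.

**Corollary 2.** *For $d\ge2$, the sample mean is the only symmetric, real analytic, orthogonal equivariant aggregator with memory less than $\min\{nd/16,\ d(d+3)/2-1\}$.*

## 4 Consequences for graph neural networks

**Widths in practice.** Take $d=64$, as in the experiments of [11], and a node with $n=1000$ messages. The mean has width 64. With translation equivariance, one outlier requires width 128 and two require 192. With orthogonal equivariance and an analytic output, one outlier requires a width between 2143 and 2209, and two require at least 4000.

**Several aggregators.** Combining means, standard deviations, maxima and minima, as in [6], gives a layer of the form (1). By Corollary 1, a translation equivariant layer that pools $q$ vectors of dimension $d$ can be broken by $q$ outliers, whatever the degree of the node.

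**Attention.** Suppose that $\phi$ may also depend on one distinguished input, such as the embedding of the receiving node. A softmax attention head then consists of a pooled numerator and a pooled denominator. If the distinguished input can be corrupted like any other, we freeze it as one of the outliers. Inequality (3) holds for the remaining inputs with $m-1$ outliers, so the proof of Theorem 1 gives $w\ge md$.

**Recurrent aggregators.** The lower bound in Theorem 2 holds for memory in place of width. It therefore covers recurrent layers with a continuous state of dimension $w$, provided that their output is symmetric and meets the other hypotheses.

## 5 Related work

Robust aggregation in GNNs began with the Soft Medoid [11], and continued with medians and trimmed means [5] and the Soft Median [12]. Other methods reweight the messages over several rounds [13, 17]. These works construct and evaluate particular estimators, and do not bound the width of all robust ones.

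The closest lower bounds concern Deep Sets [24]. Wagstaff et al. [22] show that width $n$ is necessary for universality when $d=1$. Syed, Nambiar and Siegel [21] prove the bound $d(n-1)$ in general, and $2nd+1$ suffices [2]. Corso et al. [6] count the aggregators needed to distinguish all multisets. These results prescribe a hard target function or demand injectivity. Here any robust estimator is acceptable, and we are not aware of an earlier width bound for this problem. Low-memory robust estimators exist in other models, such as the order-dependent remedian [19] and streaming algorithms for random samples [7].

Several of our tools have a history. Bounding communication by the rank of a matrix of derivatives goes back at least to Abelson [1]. Lemma 1 is in the spirit of results that turn streaming algorithms into mergeable or linear ones [10, 15], although those are discrete and involve no rotations. The structure of finite-dimensional translation invariant function spaces is classical [3]. Elementary symmetric polynomials of exponentials were used to smooth top-$k$ losses in [4], and (5) has the form of a Pitman estimator [18].

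## 6 Conclusion

Pooling can be made robust at a cost of exactly $d$ coordinates per outlier. For analytic aggregators, adding the rotational symmetry of the Soft Medoid raises the width to order $\min\{nd,\binom{d+m}{m+1}\}$ when $m\le d$.

The results have limits. For $m>d$, the bounds in Theorem 2 can differ by a factor of order $m/d$, and we do not know whether that theorem extends to piecewise analytic outputs. Schemes that read the messages several times are outside our model. The upper bounds are for unweighted neighborhoods, and $t_{\rm dist}$ serves as an existence proof, with a large bias constant.

## Broader impact

This work is theoretical. It can help to rule out unfounded robustness claims for narrow architectures. A positive breakdown point alone does not certify the predictions of a network.

## A Proof of Theorem 1

### A.1 Preliminaries

Call a definable set *small* if it has empty interior. We use three standard consequences of cell decomposition [9].

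- The boundary of a definable set is small. Closures and finite unions of small sets are small.
- A definable function is $C^1$ outside a closed small set, and its derivatives are definable.
- If $S\subset\mathbb R^{D-1}\times\mathbb R$ is small, the fiber $S_{x'}$ is finite for all $x'$ outside a small set.

**Lemma 3.** *A small set $S\subset\mathbb R^D$ is disjoint from closed axis-parallel cubes of arbitrarily large side.*

*Proof.* For $D=1$ the set is finite. For $D>1$, choose a closed small set $S'\subset\mathbb R^{D-1}$ outside of which the fibers are finite and $x'\mapsto\max(\{0\}\cup S_{x'})$ is continuous. By induction, some closed cube $C$ of side $L$ misses $S'$. The function is bounded on $C$, so $C\times[A,A+L]$ misses $S$ for large $A$. $\square$

### A.2 The lower bound

Suppose that (3) holds and $w<D:=(m+1)d$. Write points of $\mathbb R^D$ as $x=(x_0,\dots,x_m)$, and index coordinates by pairs $(j,\nu)$.

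For each max coordinate $k$, let $j_k(x)$ be the least index maximizing $\phi_k(x_j)$. Where $\phi$ is $C^1$ near every $x_j$, define a $w\times D$ matrix $J(x)$ as follows. For a sum coordinate, row $k$ is $(\nabla\phi_k(x_0),\dots,\nabla\phi_k(x_m))$. For a max coordinate, row $k$ is $\nabla\phi_k(x_{j_k})$ in block $j_k$ and zero elsewhere.

Among all sets of $\operatorname{rank}J(x)$ columns, let $I(x)$ be the lexicographically first that spans a parallelepiped of maximal volume. These columns form a basis of the column space. Every other column has coefficients in $[-1,1]$ in this basis, since exchanging it for a basis column multiplies the volume by the absolute value of the corresponding coefficient.

The functions $j_k$ and $I$ take finitely many values and have definable level sets. Fix $L>2N\beta$. Apply Lemma 3 to the boundaries of these level sets, together with the small set on which $J$ is undefined. We obtain a cube of side $2L$ on which $J$ is continuous and all $j_k$ and $I$ are constant.

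Since $|I|\le w<D$, there is a column $(j,\nu)\notin I$. Expressing it in the basis $I$ gives a continuous vector field $v$ on the cube with

$$Jv=0,\qquad v_{j,\nu}=1,\qquad\|v\|_\infty\le1.$$

Let $\tilde v$ be $v$ with block $j$ divided by $N$. Let $\Psi(x)$ be the pooled vector of the $n$ messages obtained from $x$ by taking $N$ copies of $x_j$.

In a sum coordinate $k$, the factors $N$ and $1/N$ cancel, so the derivative of $\Psi_k$ along $\tilde v$ is $(Jv)_k=0$. In a max coordinate, $\Psi_k=\phi_k(x_{j_k})$ on the cube, so this derivative is $(Jv)_k$ or $(Jv)_k/N$, and is again zero.

By Peano's theorem, there is an integral curve of $\tilde v$ that starts at the center and stays in the cube for time $L$. Along it, $\Psi$ is constant, and hence so is $t$. But $x_{j,\nu}$ increases by $L/N>2\beta$. This contradicts (3), applied at the two endpoints.

This argument uses only (3) and $N\ge1$. Applying it with $m=n\epsilon^*(t,0)-1$ gives the first claim of Corollary 1.

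### A.3 The upper bound

Use the $(m+1)d$ tame features $\exp(kx_\nu/T)$, for $1\le k\le m+1$ and $1\le\nu\le d$. By Newton's identities, their sums determine $t_{\rm coord}$. This estimator is analytic. It is translation equivariant because $e_{m+1}/e_m$ is homogeneous of degree one.

Let $\zeta$ be the $(m+1)$-th largest of $z_1,\dots,z_n$, and write $z_S=\prod_{i\in S}z_i$. Every $m$-set misses one of the $m+1$ largest entries, so

$$(m+1)e_{m+1}=\sum_{|S|=m}z_S\sum_{i\notin S}z_i\ \ge\ \zeta e_m .$$

The smallest entry of an $(m+1)$-set is at most $\zeta$. Deleting it produces each $m$-set at most $n-m$ times, so $e_{m+1}\le(n-m)\zeta e_m$.

The fraction in (4) therefore lies in $[\zeta/(n-m),\,(m+1)\zeta]$, which proves the error bound. Since $m<n/2$, the $(m+1)$-th largest input lies between the smallest and the largest clean input. Hence $t_{\rm coord}$ tolerates $m$ outliers. Theorem 1 follows, and the case $m=\lfloor(n-1)/2\rfloor$ gives the second claim of Corollary 1. $\square$

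## B Proof of Theorem 2

### B.1 Preliminaries

Let $d\ge2$, and let $H_l$ be the space of homogeneous harmonic polynomials of degree $l$. The space of all polynomials is the direct sum of the *blocks* $\|x\|^{2j}H_l$, for $j,l\ge0$. The $H_l$ are pairwise inequivalent, absolutely irreducible representations of $O(d)$, and $\sum_{l=0}^{m+1}\dim H_l=h_m(d)+1$ (see [20, Chapter IV]).

**Lemma 4.** *A finite-dimensional space $F$ of polynomials that is invariant under rigid motions is a sum of blocks. If it contains $\|x\|^{2j}H_l$, then it contains $H_0,\dots,H_{j+l}$.*

*Proof.* Invariance under $O(d)$ gives $F=\bigoplus_lA_l\otimes H_l$, where each $A_l$ is a space of polynomials in $\|x\|^2$. Invariance under translations makes $F$ closed under differentiation. For $h\in H_l$,

$$\Delta(\|x\|^{2j}h)=2j(2j+2l+d-2)\|x\|^{2j-2}h .$$

So if $A_l$ contains a polynomial of degree $j$, it contains one of each lower degree, and hence all polynomials of degree at most $j$. Thus $F$ is a sum of blocks.

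Let $\xi$ be the first coordinate of $x$ plus $i$ times the second. Then $\operatorname{Re}\xi^l$ is a nonzero element of $H_l$. The second claim follows from

$$(\partial_1+i\partial_2)(\|x\|^{2j}\xi^l)=2j\|x\|^{2j-2}\xi^{l+1},\qquad \partial_1\xi^l=l\xi^{l-1}.\qquad\square$$

### B.2 Proof of Lemma 1

Write $t_a=\langle a,t\rangle$ for $a\in V$. For $X\in V^k$, define

$$E(X)=\operatorname{span}\{\nabla_Xt_a(X,Z):a\in V,\ Z\in V^{n-k}\}\subset V^k,\qquad K(X)=E(X)^\perp .$$

Thus $K(X)$ consists of the velocities of $X$ that leave the output unchanged to first order, whatever the remaining messages are. These spaces have the following properties, where "a.e." refers to Lebesgue measure.

**(a)** Permuting the points of $X$ permutes the components of $E(X)$. For a rigid motion $g$ with linear part $R$, we have $E(gX)=RE(X)$.

**(b)** Deleting the last component maps $E(X,z)$ into $E(X)$. We call this map *restriction*. Dually, padding with zero maps $K(X)$ into $K(X,z)$.

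**(c)** The dimension of $E(X)$, and of its image under any coordinate projection, equals its maximal value for a.e. $X$. This holds because the relevant minors are analytic.

**(d)** We have $\dim E(X)\le w$. To see this, choose $\delta=\dim E(X)$ functions $t_a(\cdot,Z)$ with independent gradients at $X$. Together they are injective on a $\delta$-dimensional disc, and they factor through $S_k$. So the continuous map $S_k$ is injective on this disc, and invariance of domain gives $\delta\le w$.

Translation equivariance gives $\dim E(X)\ge d$ for $k=n$, so $w\ge d$. Put

$$k_0=\lceil2w/d\rceil,\qquad b=2(k_0-1).$$

Then $2\le b<4w/d\le n/4$.

**Step 1: $b$ points can compensate for any motion of another point.** Let $M(z;B)\subset V$ be the projection of $K(B,z)$ onto the last component. Its orthogonal complement is $\{\omega:(0,\omega)\in E(B,z)\}$, the kernel of restriction. By (c), its dimension is a.e. constant for each length of $B$.

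For $X\in V^{k_0}$, (d) gives $\dim K(X)\ge k_0d-w\ge k_0d/2$. So one of the $k_0$ projections of $K(X)$ has dimension at least $d/2$. By symmetry, $\dim M(z;B)\ge d/2$ for a.e. $(B,z)\in V^{k_0-1}\times V$.

Take two such tuples $B_1,B_2$ with the same $z$. Let $g_R$ be the rotation about $z$ with linear part $R\in SO(d)$. By (a), $M(z;g_RB_2)=R\,M(z;B_2)$. The dimensions of the two subspaces add up to at least $d$, so for almost every $R$,

$$M(z;B_1)+M(z;g_RB_2)=V.$$

For each $R$, the map $(B_1,B_2,z)\mapsto(B_1,g_RB_2,z)$ preserves measure. By Fubini's theorem, $M(z;B_1)+M(z;B_2)=V$ for a.e. $(B_1,B_2,z)$. By (b), we conclude that

$$M(z;B)=V\quad\text{for a.e. }(B,z)\text{ with }b\le|B|<n. \tag{6}$$

Equivalently, restriction $E(B,z)\to E(B)$ is injective for a.e. such $(B,z)$.

**Step 2: restriction is also surjective.** Fix $X\in V^k$ with $k\le n-b-1$. Let $\Gamma(Z)$ be the Jacobian of $t(X,Z)$ with respect to $X$. It is analytic in $Z\in V^{n-k}$.

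If $v\in K(Z)$, then $D_Zt(X',Z)v=0$ for all $X'$. Differentiating in $X'$ shows that $K(Z)\subset\ker D\Gamma(Z)$.

For a.e. $Z=(z,Z')$, the rank of $D\Gamma$ is maximal, and $M(z;Z')=V$ by (6). At such a point, every velocity of $Z$ is congruent modulo $K(Z)$ to one that keeps $z$ fixed. So the derivative of $\Gamma(z,\cdot)$ has the same image as $D\Gamma$. By the constant rank theorem, every value of $\Gamma$ on some neighborhood of $Z$ is a value of $\Gamma(z,\cdot)$.

Now let $u\in V^k$ be orthogonal to the restriction of $E(X,z)$. Then $\Gamma(z,\cdot)u=0$. Hence $\Gamma u=0$ on an open set, and so everywhere. This says that $u\perp E(X)$, which proves surjectivity for a.e. $z$.

Since $2b\le n-b-1$, Steps 1 and 2 and symmetry give the following statement.

$(\ast)$ *For a.e. tuple $Y$ of at most $2b+1$ points, restriction from $E(Y)$ to any subtuple of at least $b$ points is a bijection.*

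**Step 3: all gradients come from one space of polynomial vector fields.** For a.e. $B\in V^b$, the map $E(B,z)\to E(B)$ is bijective for a.e. $z$. For such $B$ and $\lambda\in E(B)$, define $\omega_{B,\lambda}(z)$ almost everywhere by

$$(\lambda,\omega_{B,\lambda}(z))\in E(B,z).$$

Let $\Omega_B$ be the space of these vector fields, modulo null sets. It has dimension at most $\dim E(B)\le w$.

On some ball, all elements of $\Omega_B$ agree a.e. with analytic fields. Indeed, choose $z_0$ at which restriction is bijective, and choose gradients $\nabla t_a$ that form a basis of $E(B,z_0)$. For $z$ near $z_0$, their restrictions remain a basis of $E(B)$. Cramer's rule then gives an analytic formula for $\omega_{B,\lambda}(z)$.

Next, take a second tuple $B'=(x_1',\dots,x_b')$, and apply $(\ast)$ to $(B,B')$ and to $(B,B',z)$. For a.e. $(B,B')$, the relation $(\lambda,\lambda')\in E(B,B')$ defines a bijection from $E(B)$ to $E(B')$. For a.e. $z$, extend $(\lambda,\lambda')$ to $E(B,B',z)$ and restrict to $(B,z)$, $(B',z)$ and $(B,x_i')$. This gives

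$$\omega_{B,\lambda}=\omega_{B',\lambda'}\ \text{ a.e.},\qquad \lambda_i'=\omega_{B,\lambda}(x_i'). \tag{7}$$

Fix one $B$ for which this holds for a.e. $B'$, and put $\Omega=\Omega_B$. Then $\Omega_{B'}=\Omega$ for a.e. $B'$.

By (a), a rigid motion $g$ carries $\Omega_{B'}$ to $\Omega_{gB'}$. Choosing $B'$ with $\Omega_{B'}=\Omega_{gB'}=\Omega$ shows that $\Omega$ is invariant under $g$. By translation invariance, the elements of $\Omega$ have analytic representatives on every translate of the ball above, and hence on $V$. We use these representatives from now on.

The finite-dimensional, translation invariant space $\Omega$ is closed under the commuting operators $\partial_1,\dots,\partial_d$. Their joint eigenvalues form a finite subset of $\mathbb C^d$ that is invariant under $SO(d)$. This group is connected and, as $d\ge2$, fixes no nonzero vector. So zero is the only joint eigenvalue. The operators are therefore nilpotent, and $\Omega$ consists of polynomial fields.

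Write $\Omega(X)=\{(\omega(x_i))_i:\omega\in\Omega\}$. By (7), for a.e. $B'$, evaluation $\Omega\to E(B')$ is a bijection with inverse $\lambda'\mapsto\omega_{B',\lambda'}$. For a longer tuple $X=(B',z_1,z_2,\dots)$, restrict an element of $E(X)$ to each $(B',z_j)$. This shows that

$$E(X)\subset\Omega(X)\quad\text{for a.e. }X\text{ with }b\le|X|\le n. \tag{8}$$

By $(\ast)$ and a comparison of dimensions, equality holds a.e. when $|X|\le2b+1$.

**Step 4: the fields are gradients.** Regard $\omega\in\Omega$ as a 1-form on $V$, and let $\alpha=\sum_i\omega(y_i)\cdot dy_i$ on $V^{2b+1}$. Near a.e. point $Y=(B_1,B_2,z)$, with $|B_1|=|B_2|=b$, the space $E$ has a frame of exact forms $dG_1,\dots,dG_\delta$. By equality in (8) and continuity, $\alpha=\sum_sc_s\,dG_s$ near $Y$, with smooth coefficients. So $d\alpha=\sum_sdc_s\wedge dG_s$ vanishes on $K(Y)\times K(Y)$.

Given $v,v'\in V$, (6) and (b) provide vectors $(u,0,v)$ and $(0,u',v')$ in $K(Y)$. Their supports meet only at $z$, so the value of $d\alpha$ on this pair is $d\omega(z)(v,v')$. Hence $d\omega=0$, and $\omega$ is the gradient of a polynomial.

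Let $F=\{f:\nabla f\in\Omega\}$. This space contains the constants, is invariant under rigid motions, and has dimension at most $w+1$.

**Step 5: from derivatives to values.** The real level sets of the moments might be disconnected, so we pass to complex points.

By Lemma 4, $F$ has a basis $1,f_1,\dots,f_q$ of homogeneous polynomials. For a tuple of any length, put $P(X)=\sum_i(f_1(x_i),\dots,f_q(x_i))$. Evaluation on $\Omega$ is injective at a.e. $b$-tuple. So $P$ is a submersion at some $Z_0\in V^b$.

By (8) and continuity, $dt_a\wedge dP_1\wedge\dots\wedge dP_q=0$ on $V^n$. The $P_s$ are homogeneous. Hence every homogeneous term $p$ of the Taylor series of $t_a$ at the origin satisfies the same identity. As a polynomial identity, it also holds over $\mathbb C$. The polynomial $p$ is symmetric in the $n$ points. We need two facts.

*(i) If $Y,Y'\in(\mathbb C^d)^{n-b}$ satisfy $P(Y)=P(Y')$, then $p(Y,Z)=p(Y',Z)$ for all $Z\in(\mathbb C^d)^b$.*

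Near $(0,Z_0)$ the map $P$ is a submersion, so there $p$ is a function of $P$. By homogeneity, $P(sY,Z)=P(sY',Z)$ for all $s$. Thus $p(sY,Z)=p(sY',Z)$ for small $s$ and for $Z$ near $Z_0$. This is a polynomial identity in $(s,Z)$, and we may set $s=1$.

*(ii) For $k\ge2b$, the map $P:(\mathbb C^d)^k\to\mathbb C^q$ is surjective.*

By Chevalley's theorem, the image of $(\mathbb C^d)^b$ contains a nonempty Zariski open set $U$. For every $y\in\mathbb C^q$, the sets $U$ and $y-U$ meet. So $2b$ points suffice, and any further points can be placed at the origin.

Now let $X,X'\in V^n$ satisfy $P(X)=P(X')$. Split $X=(X_1,X_2,X_3)$ with $|X_1|=|X_3|=b$, and split $X'$ in the same way. Since $|X_2|\ge2b$, (ii) gives a complex tuple $W$ of length $|X_2|$ with $P(X_1',W)=P(X_1,X_2)$. Then also $P(W,X_3)=P(X_2',X_3')$. Applying (i) twice,

$$p(X_1,X_2,X_3)=p(X_1',W,X_3)=p(X_1',X_2',X_3').$$

This holds for every Taylor term, so $t(sX)=t(sX')$ for small real $s$. Both sides are analytic on $\mathbb R$, so $t(X)=t(X')$. $\square$

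### B.3 Proof of Lemma 2

We look for angles $\theta_j,\theta_j'=\alpha_j\pm\varepsilon\mu_j/\lambda_j$ with $\varepsilon\ne0$. The case $k=0$ is trivial, and negative $k$ follow by conjugation. The remaining equations are

$$G_k(\alpha,\mu,\varepsilon):=\sum_{j=0}^m\lambda_je^{ik\alpha_j}\,\frac{\sin(k\varepsilon\mu_j/\lambda_j)}{k\varepsilon}=0,\qquad k=1,\dots,m.$$

The map $G$ extends analytically to $\varepsilon=0$, where $G_k=\sum_j\mu_je^{ik\alpha_j}$. It vanishes there at the regular polygon $\alpha_j=2\pi j/(m+1)$ with $\mu_j=1$.

We claim that the derivative in $(\alpha,\mu)$ at this point maps onto $\mathbb C^m$. Otherwise some nonzero functional $G\mapsto\operatorname{Re}\sum_kc_kG_k$ annihilates its image. The nonzero trigonometric polynomial $\psi(\theta)=\operatorname{Re}\sum_kc_ke^{ik\theta}$ then satisfies $\psi(\alpha_j)=\psi'(\alpha_j)=0$ for all $j$. It has degree at most $m$ and at least $2m+2$ zeros counted with multiplicity, which is impossible.

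The implicit function theorem now gives solutions for all small $\varepsilon$, with $\mu_0$ close to 1. For these, $\theta_0-\theta_0'=2\varepsilon\mu_0/N$ is small and nonzero. $\square$

### B.4 The lower bound and Corollary 2

Suppose that $t$ has memory $w<\min\{nd/16,h_m(d)\}$, and take $F$ from Lemma 1. Then $\dim F\le h_m(d)$, so $F$ cannot contain all of $H_0,\dots,H_{m+1}$. By Lemma 4, every block of $F$ has $j+l\le m$.

On the circle $\gamma(\theta)=(r\cos\theta,r\sin\theta,0,\dots,0)$, each $f\in F$ is therefore a trigonometric polynomial of degree at most $m$. Take the angles of Lemma 2. Let $X$ consist of $N$ copies of $\gamma(\theta_0)$ and the points $\gamma(\theta_1),\dots,\gamma(\theta_m)$, and define $X'$ likewise from the $\theta_j'$. All sums over $F$ agree, so $t(X)=t(X')$. Then (3) gives

$$r\,|e^{i\theta_0}-e^{i\theta_0'}|\le2\beta$$

for every $r>0$, a contradiction.

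For Corollary 2, note that $h_1(d)=d(d+3)/2-1$. The first paragraph with $m=1$ shows that $F$ is contained in the span of the constants, the linear functions and $\|x\|^2$. The reflection of $X$ in its mean $\bar x$ preserves the sums of these functions. So $t(X)=t(2\bar x-X)=2\bar x-t(X)$, that is, $t(X)=\bar x$. $\square$

### B.5 The upper bound

**Regularity.** For fixed $X$, we have $Q_X(c)\ge\kappa(1+\|c\|)^{2m+2}$ for some $\kappa>0$. So the integrals in (5) converge. The function $Q_X$ is a polynomial in $c$ of degree $2m+2$, with coefficients that are polynomial in $X$. Hence, for complex $X'$ near $X$, we have $|Q_{X'}(c)|\ge Q_X(c)/2$ for all real $c$. Both integrals are thus holomorphic near $X$, and $t_{\rm dist}$ is real analytic. It is orthogonal equivariant by a change of variables.

**Width.** By Newton's identities, $Q_X$ is determined by the sums $\sum_i(T^2+\|x_i-c\|^2)^k$ for $k\le m+1$. As functions of $x_i$, the summands lie in the span of the polynomials $\|x\|^{2j}x^\alpha$ with $j+|\alpha|\le m+1$, where $\alpha$ is a multi-index.

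Whenever $j\ge1$ and $j+|\alpha|\le m$, we can expand one factor $\|x\|^2$ and stay in this family. So it suffices to keep the polynomials with $j=0$ and those with $j\ge1$ and $j+|\alpha|=m+1$. Omitting the constant, their number is

$$\binom{d+m+1}{m+1}+\binom{d+m}{m}-1=h_m(d+1).$$

Alternatively, there is a continuous $\phi:V\to\mathbb R^{2nd+1}$ whose sum determines the multiset of inputs [2]. Every symmetric map, including $t_{\rm dist}$, factors through this sum.

**Robustness.** Suppose that $N\ge m+1$ of the points lie within distance $r$ of a point $y$. By equivariance, take $y=0$. Call these points clean, and let $u_1,\dots,u_m$ be the others. Put

$$R^2=T^2+r^2,\qquad \Pi=\prod_{j=1}^m(R^2+\|u_j\|^2).$$

If $\|c\|\le R$, the factor $T^2+\|x_i-c\|^2$ is at most $4R^2$ for a clean point, and at most $4(R^2+\|u_j\|^2)$ for $u_j$. Every monomial of $e_{m+1}$ contains a clean factor, so

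$$Q_X(c)\le\binom n{m+1}4^{m+1}R^2\,\Pi .$$

If $\|c\|\ge2R$, each clean factor is at least $\|c\|^2/4$. We select one monomial as follows. For each $j$ with $\|u_j\|\ge2\|c\|$, take the factor of $u_j$, which is at least $\|u_j\|^2/4$. For each other $j$, take the factor of an unused clean point. In both cases the factor is at least $(R^2+\|u_j\|^2)/17$. Finally, take one more clean factor, which is possible because $N\ge m+1$. This gives

$$Q_X(c)\ge17^{-m}\,\Pi\,\|c\|^2/4 .$$

With $C=4^{m+2}17^m\binom n{m+1}$, it follows that

$$Q_X(c)\ge\frac{\|c\|^2}{CR^2}\max_{\|c'\|\le R}Q_X(c')\qquad\text{for }\|c\|\ge2R .$$

Bound the denominator of (5) from below by the integral over $\|c\|\le R$, and split the numerator at $\|c\|=CR$. In polar coordinates,

$$\|t_{\rm dist}(X)\|\le CR+dR\,C^{d+1}\int_C^\infty s^{-d-2}\,ds\le(C+1)R .$$

This bound does not depend on the outliers. So $t_{\rm dist}$ tolerates $m$ outliers, and Theorem 2 is proved. $\square$
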